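# The separation rate of k-sample testing via Multimarginal Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of the Multimarginal Optimal Transport ($MOT$) program measures the variability of $k$ probability measures, and it can be calibrated by permutation to test their equality. We ask whether, for large $k$, differences between the measures always raise this statistic when each measure is observed through only $n\ge2$ points. They do if $n=2$ or if the support lies on a line. For every $n\ge3$ they need not: one fixed planar grid carries two-cluster alternatives against which the power tends to zero as $k\to\infty$. We determine the exact order of this effect. On every finite support, the test detects all alternatives whose $MOT$ value exceeds $Cn^{-1/2}\min(k,n)^{-1/4}$. On the grid this rate is sharp for all $n\ge3$ and $k\ge2$. The test therefore attains the minimax rate $n^{-1/2}k^{-1/4}$ when $k\lesssim n$, and in the worst case further groups do not improve its rate.

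## 1. Introduction

Given independent samples of size $n$ from probability measures $\mu_1,\dots,\mu_k$ on a finite set $\mathcal X\subset\mathbb R^d$, the $k$-sample problem is to test

$$H_0:\mu_1=\dots=\mu_k\qquad\text{against}\qquad H_a:\text{the }\mu_i\text{ are not all equal}.$$

Kravtsova [13] proposed the $MOT$ value of the empirical measures as a test statistic and proved consistency as $n\to\infty$ with $k$ bounded. For large $k$, that paper suggests permutation calibration. It observes that the population $MOT$ value of a "clustered" alternative, in which a few measures are repeated equally often, does not decay with $k$. Good power is expected on this ground, and its analysis is left open [13, Remark 2.12 and Lemma 2.13].

Permutation replaces the original groups by groups drawn from the pooled data. A basic question therefore comes first: *are samples from different measures more variable, in the sense of $MOT$, than samples from their average?* For the variance of sample means, as in classical ANOVA, heterogeneity can only add variability. This paper shows that for $MOT$ it can remove variability, and finds by how much.

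**Organization of the paper:** Sections 1.1–1.3 describe the statistic, earlier work and our contributions. Section 2 compares the original and permuted statistics and derives the power of the test. Section 3 discusses limitations. Appendix A contains the longer proofs, and Appendix B contains two auxiliary lemmas.

### 1.1. Multimarginal Optimal Transport for many small samples

For $\mu=(\mu_1,\dots,\mu_k)$, the statistic of [13] is based on

$$MOT(\mu)=\min_\gamma\int\frac1k\sum_{i=1}^k\Big\|x_i-\frac1k\sum_{j=1}^kx_j\Big\|^2d\gamma=\min_\nu\frac1k\sum_{i=1}^kW_2^2(\mu_i,\nu).$$

Here $\gamma$ ranges over couplings of $\mu_1,\dots,\mu_k$, and a minimizer $\nu$ is a Wasserstein barycenter [1].

When $n$ is fixed, the empirical measures $\hat\mu_i$ do not approach the $\mu_i$. Along a clustered alternative, both $MOT(\hat\mu)$ and its permuted version have positive limits as $k\to\infty$. The sign of their difference governs the power.

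### 1.2. Existing results on testing with many samples

For fixed $k$, limit laws on finite spaces are due to Sommerfeld and Munk [17] when $k=2$ and to Kravtsova [13] in general. Groppe et al. [8] also treat a barycenter test under local alternatives, again with a fixed number of groups.

For growing $k$, kernel tests were analyzed by Zhan and Hart [19] and Kim [11]. Kania, Wasserman and Balakrishnan [10] showed that a debiased chi-squared test is minimax optimal for homogeneity of binomial random effects. The bias of barycenters on the line under sparse sampling is studied in [3, 16]. We know of no earlier determination of the separation rate of the $MOT$ permutation test.

The closest geometric result is that of Emami and Pass [5], following Friesecke [6]. They show that uniform $n$-point measures have a uniform $n$-point barycenter if $n=2$ or $d=1$, and that this can fail for $n=3$ and $d=2$. Our counterexample exploits such a failure. It must do so for the entire law of an i.i.d. sample, and uniformly in $n$.

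### 1.3. Summary of contributions and outline

*Consistency for fixed sample size:* For $n\ge2$, the test is consistent as $k\to\infty$ against all clustered alternatives on all finite subsets of $\mathbb R^d$ if and only if $n=2$ or $d=1$ (Corollary 2.4).

*Finite-sample power:* We bound the separation rate by $n^{-1/2}\min(k,n)^{-1/4}$ for all $k$ and $n$ (Theorem 2.3(a)). No condition is placed on the dual solutions or on the smallest probabilities.

*Sharpness:* A single planar grid attains this rate for all $n\ge3$ and $k\ge2$ (Theorem 2.3(b)). On it, some alternatives with $MOT$ value of order $n^{-3/4}$ escape detection as the number of groups grows.

## 2. The MOT permutation test on finite spaces

### 2.1. Notation and preliminary definitions

The set $\mathcal X$ has $N\ge2$ points and diameter $D$. Signed measures on $\mathcal X$ are vectors in $\mathbb R^{\mathcal X}$, with $\ell^1$ norm $|\cdot|$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $\mathcal X$ and on the error probabilities $\alpha,\beta$ below.

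We work with measures of total mass $n$, such as the count vectors $S_i=n\hat\mu_i$. Let $W(s,\nu)$ be the optimal quadratic transport cost between two such measures. For a finitely supported law $P$ of a random measure $S$ on $\mathcal X$, put

$$V(P)=\min_\nu\mathbb E_PW(S,\nu).$$

A minimizer is called a barycenter of $P$. It is finitely supported in the convex hull $\operatorname{conv}\mathcal X$, and $V(P)$ is the value of the multimarginal linear program with cost $\min_y\sum_sP(s)\|x_s-y\|^2$ [1, 2]. If $\hat P$ is the empirical law of $S_1,\dots,S_k$, then $n\,MOT(\hat\mu)=V(\hat P)$.

For $\nu$ finitely supported in $\operatorname{conv}\mathcal X$, Kantorovich duality reads

$$W(s,\nu)=\max_{u\in\mathbb R^{\mathcal X}}\Big\{\langle u,s\rangle-\int\psi_u\,d\nu\Big\},\qquad\psi_u(y)=\max_{x\in\mathcal X}\big(u_x-\|x-y\|^2\big).\tag{1}$$

To *normalize* $u$, replace $u_x$ by $\min_{y\in\operatorname{conv}\mathcal X}(\|x-y\|^2+\psi_u(y))$. This does not decrease $u$ and leaves $\psi_u$ unchanged on $\operatorname{conv}\mathcal X$. It also gives $\operatorname{osc}u:=\max u-\min u\le D^2$. Hence $W(\cdot,\nu)$ is $D^2$-Lipschitz.

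For $s,s'$ on $\mathcal X$ we have $c|s-s'|\le W(s,s')\le C|s-s'|$ and $W(s,s')\le2W(s,\nu)+2W(s',\nu)$. Use two independent copies of $S$ for a lower bound and $\nu=\mathbb ES$ for an upper bound. This gives

$$c\,\mathbb E|S-\mathbb ES|\le V(P)\le C\,\mathbb E|S-\mathbb ES|.\tag{2}$$

Let $P_p$ be the multinomial law with $n$ trials and probability vector $p$. For a law $\Pi$ on probability vectors, define

$$\bar\mu=\int p\,d\Pi,\qquad\sigma=\int|p-\bar\mu|\,d\Pi,\qquad\theta=\sqrt n\,\sigma,\qquad P_\Pi=\int P_p\,d\Pi.$$

The central quantity is the *gap*

$$\Delta_n(\Pi)=V(P_\Pi)-V(P_{\bar\mu}).$$

An alternative $\mu$ corresponds to $\Pi=\frac1k\sum_i\delta_{\mu_i}$. By (2), it satisfies $c\sigma\le MOT(\mu)\le C\sigma$.

### 2.2. Definitions of the test and its separation radius

Fix $\alpha,\beta\in(0,1/3)$ and an integer $B$ with $\alpha(B+1)\ge1$. Let $T=MOT(\hat\mu)$. Let $T_1,\dots,T_B$ be the values of this statistic after independent uniform permutations of the $kn$ observations. The level $\alpha$ test of [13, Section 3.3] rejects $H_0$ when

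$$\hat p=\frac{1+\#\{j:T_j\ge T\}}{1+B}\le\alpha.$$

Its *separation radius* is

$$\rho_{n,k}(\mathcal X)=\sup\{MOT(\mu):\mathbb P_\mu(\hat p\le\alpha)<1-\beta\}.$$

All bounds below are uniform in $B$.

### 2.3. MOT values of the original and permuted samples

**Theorem 2.1 (Sign and size of the gap).**

(a) *For every $\mathcal X$, $n$ and $\Pi$,*
$$\Delta_n(\Pi)\ge c\sqrt n\,\min(\theta^2,\theta)-C.$$

(b) *There are an integer $M$ and a constant $c>0$ with the following property. For every $n\ge3$, the grid $\{1,\dots,M\}^2$ carries probability measures $\mu_+,\mu_-$, with average $\bar\mu$, such that $cn^{-3/4}\le|\mu_+-\mu_-|\le n^{-3/4}$ and*
$$\Delta_n\Big(\tfrac\lambda2\delta_{\mu_+}+\tfrac\lambda2\delta_{\mu_-}+(1-\lambda)\delta_{\bar\mu}\Big)\le-c\lambda\qquad(0\le\lambda\le1).$$

(c) *Suppose that $n=2$, or that $n\ge2$ and $\mathcal X$ lies on a line. Then $\Delta_n(\Pi)>0$ unless $\Pi$ is a point mass.*

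*Proof summary for parts (a) and (b).* The function $Q_\nu(p)=\mathbb E_{P_p}W(S,\nu)$ is the Bernstein polynomial of a convex function. In several variables such polynomials need not be convex [4], so Jensen's inequality does not apply.

Part (a) is proved in Appendix A.1 in three steps.

*Step 1.* Show that $Q_\nu$ is within a bounded error of a convex function at the relevant scale.

*Step 2.* Show that optimality of a barycenter $\nu$ forces $W(\cdot,\nu)$ to have average curvature at least $cn^{-1/2}$.

*Step 3.* Reduce $\Pi$ to the uniform law on a segment and combine the two estimates.

Part (b) is proved in Appendix A.2. Five rare points arranged in a pentagon force the barycenter $\nu$ of $P_{\bar\mu}$ to lie near an explicit measure with atoms of mass $1/2$. For this $\nu$ we find a segment on which $Q_\nu$ is strictly concave.

*Proof of part (c).* Let $X_1,\dots,X_n$ denote the observations in one group, and assume that $\Pi$ is not a point mass.

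Suppose first that $\mathcal X\subset[0,\infty)$. Monotone couplings are optimal, so $V(P)=\mathbb E\sum_lX_l^2-\sum_jb_j^2$, where $b_j$ is the mean of the $j$th largest observation. The first term is the same for $P_\Pi$ and $P_{\bar\mu}$. Moreover,

$$b_1+\dots+b_r=\int_0^\infty\mathbb E\min\big(r,\#\{l:X_l>t\}\big)\,dt.$$

The function $q\mapsto\mathbb E\min(r,\mathrm{Bin}(n,q))$ has second derivative $-n(n-1)\mathbb P(\mathrm{Bin}(n-2,q)=r-1)$. It is strictly concave for $1\le r<n$ and linear for $r=n$. Thus the vector $(b_j)$ for $P_\Pi$ is majorized by the vector for $P_{\bar\mu}$ and differs from it. Its sum of squares is therefore strictly smaller.

Now let $n=2$, with $d$ arbitrary. Every finite family of uniform two-point measures has a uniform two-point barycenter, where points may coincide [5, Corollary 1]. Minimizing over $\nu=\delta_{y+v}+\delta_{y-v}$ gives

$$V(P_\Pi)=2\mathbb E\|X_1-\mathbb EX_1\|^2-\tfrac12\max_{\|v\|=1}L_\Pi(v)^2,\qquad L_\Pi(v)=\mathbb E|v\cdot(X_1-X_2)|.$$

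The citation covers laws with rational weights, and the formula extends by continuity.

Let $F_p$ be the distribution function of $v\cdot X$ under $p$, and write $L_{\bar\mu}$ for $L_{\delta_{\bar\mu}}$. Then

$$L_{\bar\mu}(v)-L_\Pi(v)=2\int\operatorname{Var}_\Pi F_p(t)\,dt\ge0.$$

Hence $\Delta_2(\Pi)\ge0$. If equality holds, some unit vector $v$ maximizes $L_{\bar\mu}$ on the sphere, and $\Pi$-almost all $p$ have the same projection on $v$.

The convex function $L_{\bar\mu}$ is touched from above at $v$ by the smooth function $L_{\bar\mu}(v)\|\cdot\|$, so it is differentiable there. It is a positive combination of the functions $w\mapsto|w\cdot(x-x')|$, over distinct $x,x'$ in the support of $\bar\mu$. None of these can therefore vanish at $v$. The projection on $v$ is thus injective on the support, and $\Pi$ is a point mass. This is a contradiction. ∎

The next result, proved in Appendix A.3, connects the gap to the data.

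**Proposition 2.2 (Fluctuations of the statistic).** *For every $\mu=(\mu_1,\dots,\mu_k)$,*
$$\mathbb E|nT-V(P_\Pi)|+\mathbb E|nT_1-V(P_{\bar\mu})|\le C\sqrt n\,\big(k^{-1/2}+\theta^{2/3}k^{-1/3}\big).\tag{3}$$

### 2.4. Consistency and power

**Theorem 2.3 (Separation rate of the permutation test).**

(a) *For every finite $\mathcal X$ and all $n,k\ge2$,*
$$\rho_{n,k}(\mathcal X)\le Cn^{-1/2}\min(k,n)^{-1/4}.$$

(b) *For the grid of Theorem 2.1(b) and all $n\ge3$, $k\ge2$,*
$$\rho_{n,k}(\mathcal X)\ge cn^{-1/2}\min(k,n)^{-1/4}.$$
*For even $k$, the power against the alternative with $k/2$ copies each of $\mu_+$ and $\mu_-$ is at most $C(n/k)^{1/3}$.*

(c) *If $n=2$, or if $n\ge2$ is fixed and $\mathcal X$ lies on a line, then $\rho_{n,k}(\mathcal X)\to0$ as $k\to\infty$.*

*Proof.* Let $q=\mathbb P(T_1\ge T)$, and let $\mathcal R$ be the right side of (3). Failure to reject requires $T_j\ge T$ for at least $\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$ indices $j$. Markov's inequality gives

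$$\mathbb P(\hat p>\alpha)\le\frac{2q}\alpha,\qquad\mathbb P(\hat p\le\alpha)\le\frac{1-q}{1-\alpha}.$$

It also gives $q\le\mathcal R/\Delta_n$ when $\Delta_n>0$, and $1-q\le\mathcal R/|\Delta_n|$ when $\Delta_n<0$.

(a) Suppose $\theta\ge A\min(k,n)^{-1/4}$ with $A\ge1$. Then $\min(\theta^2,\theta)$ is at least $A^{1/3}$ times each of $n^{-1/2}$, $k^{-1/2}$ and $\theta^{2/3}k^{-1/3}$. For large $A$, Theorem 2.1(a) yields $q\le CA^{-1/3}\le\alpha\beta/2$. Since $MOT(\mu)\le C\theta/\sqrt n$, the claim follows.

(b) Take $\lfloor k/2\rfloor$ copies each of $\mu_+$ and $\mu_-$, and one copy of $\bar\mu$ if $k$ is odd. Then $\Delta_n\le-c$, $\theta\le n^{-1/4}$ and $MOT(\mu)\ge cn^{-3/4}$. By (3), the power is at most $C(n/k)^{1/3}$. This proves the lower bound on $\rho_{n,k}$ for $k\ge C_0n$, with $C_0$ a large constant.

For $k<C_0n$ we use the standard mixture argument [9]. On two points of $\mathcal X$, let $\mu_i=(\frac12+h\xi_i,\frac12-h\xi_i)$ with independent uniform signs $\xi_i$. The chi-squared divergence of this mixture from the null $h=0$ is at most

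$$\cosh(4nh^2)^k-1\le e^{8kn^2h^4}-1.$$

For $h=cn^{-1/2}k^{-1/4}$ with $c$ small, every level $\alpha$ test thus has average power below $1/3$. With probability at least $1/2$ we have $|\sum_i\xi_i|\le3k/4$, and then $\sigma\ge h/2$. Some such alternative has power below $2/3<1-\beta$.

(c) Fix $t>0$. The laws $\Pi$ with $\sigma\ge t$ form a weakly compact set. On this set $\Delta_n$ is continuous, and it is positive by Theorem 2.1(c). It is therefore bounded away from zero, while $\mathcal R\to0$ uniformly. ∎

Embedding the grid in $\mathbb R^d$ gives a complete classification.

**Corollary 2.4 (Consistency for fixed sample size).** *Fix $n\ge2$ and $d\ge1$. The test is consistent as $k\to\infty$ against every clustered alternative on every finite subset of $\mathbb R^d$ if and only if $n=2$ or $d=1$. In all other cases, its power tends to zero against some two-cluster alternative.*

**Remark 2.5 (Comparison with the minimax rate).** The mixture argument gives the lower bound $cn^{-1/2}k^{-1/4}$ for every test. A debiased sum of squares of the type used in [10] attains it. With $\hat p_i=\hat\mu_i(x)$, the statistic

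$$\sum_i\Big(\hat p_i-\frac1k\sum_j\hat p_j\Big)^2-\frac{k-1}{k(n-1)}\sum_i\hat p_i(1-\hat p_i)$$

has mean $\Theta=\sum_i(\mu_i(x)-\bar\mu(x))^2$ and variance at most $C(\Theta/n+k/n^2)$. Chebyshev's inequality and a union bound over $x$ give the rate. On the grid, and for $n\ge3$, the $MOT$ test therefore loses a factor of exact order $\max(1,k/n)^{1/4}$.

## 3. Discussion and Conclusions

### 3.1. Summary of results

Heterogeneity affects the limiting $MOT$ statistic in two ways. A spread $\sigma\lesssim n^{-1/2}$ contributes at least a multiple of $\sqrt n\,\sigma^2$. The discreteness of the samples can subtract a term of order $1/n$, and no more. These terms balance at $\sigma\asymp n^{-3/4}$, which is the minimax separation for $k\asymp n$ groups. This explains why the worst-case rate stops improving at that point.

### 3.2. Limitations and future directions

*Constants:* We have not tracked the dependence on $\mathcal X$. The construction uses a large grid and gives a small constant in the gap. It establishes a worst-case rate and does not show that the loss is large on ordinary data.

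*Restricted alternatives:* The counterexample uses support points with probabilities of order $1/n$. We do not determine the sharp rate for $k\gg n$ when all probabilities are bounded below, when $n=2$, or on the line.

*Unequal sample sizes:* All results concern balanced designs. The proof for $n=2$ uses the fact that every group is a pair.

## Appendix A. Proofs of main results omitted in the main text

### A.1. Details on the proof of Theorem 2.1(a)

Fix $\nu$ of mass $n$, finitely supported in $\operatorname{conv}\mathcal X$. For $s\in\mathbb R^{\mathcal X}$ with $\sum_xs_x=n$, define

$$g(u)=\int\psi_u\,d\nu,\qquad f(s)=\max_{\operatorname{osc}u\le2D^2}\{\langle u,s\rangle-g(u)\}.$$

By (1), $f(s)=W(s,\nu)$ when $s\ge0$. Extend $f$ to $\mathbb R^{\mathcal X}$ by making it constant in the direction $\bar\mu$. It is convex and $C$-Lipschitz.

Write $\mathbb H=\{a\in\mathbb R^{\mathcal X}:\sum_xa_x=0\}$, and put

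$$\partial_a=\sum_xa_x\partial_x,\qquad\Lambda_a=\sum_xa_x\partial_x^2.$$

Let $Z\in\mathbb R^{\mathcal X}$ have independent coordinates with density proportional to $1/\cosh(\tau z)$, where $0<\tau\le1$. For a function $\phi$, put $\bar\phi(s)=\mathbb E\phi(s+Z)$. Differentiating the density gives

$$|\partial_b\bar\phi|\le\tau|b|\,\overline{|\phi|},\qquad|\Lambda_b\bar\phi|\le\tau|b|\,\overline{|\phi|}.\tag{4}$$

**Step 1 (Convexity after smoothing).** We use the fact that the Hessian of $f$ is the inverse of a graph Laplacian. This structure is familiar from discrete convex analysis [15].

**Lemma A.1.** *If $\tau$ is small enough, depending only on $N$, then*
$$\big(\partial_a+\tfrac12\Lambda_a\big)^2\bar f\ge\tfrac12\partial_a^2\bar f\qquad(a\in\mathbb H).$$

*Proof.* We first regularize $f$. Replace the maximum in $\psi_u$ by $\iota\log\sum_x\exp(\cdot/\iota)$, and add the barrier $-\iota\sum_{x\ne x'}\log(2D^2-u_x+u_{x'})$ to $g$. The resulting functions $f$ are smooth and uniformly Lipschitz, and they converge pointwise as $\iota\downarrow0$. All derivatives of $\bar f$ then converge, so it suffices to treat the regularized function.

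The Hessian $L$ of the regularized $g$ has zero row sums and negative off-diagonal entries. It is the Laplacian of a network on $\mathcal X$ with edge resistances $-1/L_{xx'}$. The Hessian of $f$ is

$$\Gamma(a,b)=\langle\pi a,L^{-1}\pi b\rangle,\qquad\pi b=b-\bar\mu\sum_xb_x,$$

where $L$ is evaluated at the maximizing $u$ and inverted on $\mathbb H$.

For $\emptyset\ne A\subsetneq\mathcal X$, let $w_A$ be the least resistance of an edge leaving $A$. Put $q_j(a)=\sum_Aw_A|a(A)|^j$ for $j=1,2$. We claim that for $a\in\mathbb H$,

$$\Gamma(a,a)\ge c\,q_2(a),\qquad\max_z|\Gamma(a,\delta_z)|+|\Lambda_af|\le C\,q_1(a).\tag{5}$$

The first bound follows from Cauchy–Schwarz:

$$a(A)^2\le\Gamma(a,a)\langle1_A,L1_A\rangle\le N^2\,\Gamma(a,a)/w_A.$$

For the second, take a spanning tree of least total resistance. For a tree edge $xx'$, let $A$ be the component of $x$ after deleting that edge. The edge has resistance $w_A$, and $a$ is the sum of $a(A)(\delta_x-\delta_{x'})$ over the tree edges.

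By the maximum principle, the oscillation of $L^{-1}(\delta_x-\delta_{x'})$ equals the effective resistance between $x$ and $x'$, which is at most $w_A$. Hence $|\Gamma(\delta_x-\delta_{x'},\delta_z)|\le w_A$. Also $\Lambda_{\delta_x-\delta_{x'}}f=\Gamma(\delta_x-\delta_{x'},\delta_x+\delta_{x'})$. Summing over the tree proves (5).

Now consider the symmetric bilinear form

$$\mathcal E(a,b)=\tfrac12\partial_a\Lambda_b\bar f+\tfrac12\partial_b\Lambda_a\bar f+\tfrac14\Lambda_b\Lambda_a\bar f.$$

We have $\partial_a\Lambda_b\bar f=\sum_xb_x\partial_x\overline{\Gamma(a,\delta_x)}$. Thus (4) and (5) give

$$|\mathcal E(a,b)|\le C\tau|b|\,\overline{q_1(a)}.$$

The hyperplanes $\{a(A)=0\}$ cut $\mathbb H$ into finitely many pointed rational cones. We can therefore write $a=\sum_jt_jv_j$ with $t_j\ge0$, where the $v_j$ come from a fixed finite set of integer vectors and lie in one cone. For each $A$, the integers $v_j(A)$ have the same weak sign. Consequently,

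$$q_1(v_j)\le q_2(v_j),\qquad\sum_jt_j^2q_2(v_j)\le q_2(a).$$

If $t_i\ge t_j$, then $t_it_j|\mathcal E(v_i,v_j)|\le C\tau t_i^2\,\overline{q_2(v_i)}$. Summing, and using the symmetry of $\mathcal E$, gives

$$|\mathcal E(a,a)|\le C\tau\,\overline{q_2(a)}\le C\tau\,\partial_a^2\bar f.$$

The left side in the lemma equals $\partial_a^2\bar f+\mathcal E(a,a)$, so a small $\tau$ suffices. ∎

Fix such a $\tau$. For $m\ge0$ of mass $n$, let $G_m\sim\mathcal N(0,\operatorname{diag}m)$, and put $\tilde Q(m)=\mathbb E\bar f(m+G_m)$. Along a segment $m_t=m+ta$, the heat equation and Lemma A.1 give

$$\frac{d^2}{dt^2}\tilde Q(m_t)\ge\tfrac12\mathbb E\,\partial_a^2\bar f(m_t+G_{m_t})\ge0.\tag{6}$$

Thus $\tilde Q$ is convex.

By Lemma B.1 and the bound $\mathbb E|\sum_x(G_m)_x|\le\sqrt n$, we can couple $S\sim P_p$ with $G=G_{np}$ so that

$$\mathbb E\Big|S-\Big(np+G-\bar\mu\sum_xG_x\Big)\Big|\le C\big(1+\sqrt n\,|p-\bar\mu|\big).\tag{7}$$

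Since $|f-\bar f|\le C$, the same bound holds for $|Q_\nu(p)-\tilde Q(np)|$.

**Step 2 (Curvature at a barycenter).** The next proof starts from a discrete form of the second-order optimality condition for barycenter potentials; compare [12].

**Lemma A.2.** *Let $\nu$ be a barycenter of $P$, and let $P'\le KP$ be a probability law. Suppose $R>0$, $V(P)\le R$, $a\in\mathbb H$ and $|a|\le R$. Then*
$$\mathbb E_{P'}[f(S+a)+f(S-a)-2f(S)]\ge c_K|a|^2/R,$$
*where $c_K>0$ depends only on $K$ and $\mathcal X$.*

*Proof.* Duality for the multimarginal program gives vectors $u^s$ with

$$\mathbb E_P\langle u^S,S\rangle=V(P),\qquad\mathbb E_P\psi_{u^S}(y)\le0\quad(y\in\mathbb R^d).$$

The constraints need only be checked on $\operatorname{conv}\mathcal X$, so we may normalize each $u^s$. Average (1) over $S$ and compare with $V(P)$. This shows that each $u^s$ is optimal in (1), and that $\mathbb E_P\psi_{u^S}=0$ on the support of $\nu$.

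Define the *margin* of $y$ for $s$ as the difference between the two largest values of $u^s_x-\|x-y\|^2$ over $x\in\mathcal X$. It is $C$-Lipschitz in $y$. For $y$ in the support of $\nu$, we claim that

$$P(\text{the margin of }y\text{ is at most }t)\le Ct.\tag{8}$$

Indeed, $\psi_{u^S}+\|\cdot\|^2$ is convex, and its centered second difference at $y$ with step $v$ has mean at most $2\|v\|^2$. Suppose $x$ attains the maximum and $x'$ is within $t$ of it. For $v=t(x-x')/\|x-x'\|^2$, the second difference is then at least $2v\cdot(x-x')-t=t$. Markov's inequality and a sum over the pairs $x,x'$ prove (8).

Choose a small $r\in(0,D^2]$. Select one support point of $\nu$ in each ball of radius $r$ about a point of $\mathcal X$, whenever there is one. Apply (8) to these points with $t=Cr$, and use the Lipschitz bound. For suitable $r=r(K,\mathcal X)$, all support points in these balls have margin greater than $r$, except on an event of $P$-probability at most $1/(4K)$.

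The remaining support points have total mass at most $V(P)/r^2$. Let $t=c_K|a|/R\le r$, with $c_K$ small. By (8) and Markov's inequality, those with margin at most $t$ have mass at most $|a|/4$, except on another event of probability at most $1/(4K)$.

Thus, with $P'$-probability at least $1/2$, all points with margin at most $t$ together have mass at most $|a|/4$. Fix such an $s$, and put $u=u^s$ and $A=\{x:a_x>0\}$. By complementary slackness, the points whose unique maximizer lies in $A$ have mass at most $s(A)$. Therefore

$$g(u+t1_A)\le g(u)+t\big(s(A)+|a|/4\big).$$

Use $u+t1_A$ in the definition of $f(s+a)$. Since $a(A)=|a|/2$, this gives

$$f(s+a)\ge f(s)+\langle u,a\rangle+t|a|/4.$$

Also $f(s-a)\ge f(s)-\langle u,a\rangle$. The second difference is nonnegative for every other $s$, and the lemma follows. ∎

**Step 3 (Reduction to a segment).** By (2), $V(P_\Pi)\ge c\sqrt n\,\theta$ and $V(P_{\bar\mu})\le C\sqrt n$. This proves part (a) when $\theta$ exceeds a constant. Assume from now on that $\theta\le C$.

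Choose $x$ with $\int|p_x-\bar\mu_x|\,d\Pi\ge\sigma/N$. Let $\xi(p)$ be $\frac14\operatorname{sign}(p_x-\bar\mu_x)$ minus its mean, and put

$$H=n\int\xi(p)\,p\,d\Pi,\qquad m_t=n\bar\mu+tH\quad(-1\le t\le1).$$

Since $|\xi|\le1/2$, we have $n\sigma/(4N)\le|H|\le n\sigma/2$ and $m_0/2\le m_t\le3m_0/2$. Also $m_t=\int(1+t\xi)\,np\,d\Pi$. Apply Jensen's inequality and average over $t$:

$$\frac12\int_{-1}^1\tilde Q(m_t)\,dt\le\int\tilde Q(np)\,d\Pi.$$

Let $P=\frac12\int_{-1}^1P_{m_t/n}\,dt$. Taking $\nu$ to be a barycenter of $P_\Pi$ and using (7), we obtain $V(P_\Pi)\ge V(P)-C$.

Now let $\nu$ be a barycenter of $P$. Since $V(P_{\bar\mu})\le Q_\nu(\bar\mu)$, Taylor's formula, (6) and (7) give

$$V(P)-V(P_{\bar\mu})\ge\frac18\int_{-1}^1(1-|t|)^2\,\mathbb E\,\partial_H^2\bar f(m_t+G_{m_t})\,dt-C.$$

The law of $G_{m_0/2}$ is at most $3^{N/2}$ times the law of $G_{m_t}$. Let $Y=m_U+G_{m_0/2}$, with $U$ independent and uniform on $[-\frac14,\frac14]$, and let $a=H/4$. Since $\partial_H^2\bar f\ge0$, it follows that

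$$V(P)-V(P_{\bar\mu})\ge c\,\mathbb E[f(Y+a)+f(Y-a)-2f(Y)]-C.$$

Let $\tilde Y=m_t+G_{m_t}$ with $t$ uniform on $[-1,1]$. The law of $Y$ has density at most $K=4\cdot3^{N/2}$ with respect to the law of $\tilde Y$. Couple $\tilde Y$ with $S\sim P$ by (7), and reweight the coupling by this density. At a further cost $C$, this replaces $Y$ in the last display by a count vector with law $P'\le KP$.

By (2), $V(P)\le C\sqrt n$. Lemma A.2 with $R=C\sqrt n$ now gives

$$\Delta_n(\Pi)\ge c|H|^2/\sqrt n-C\ge c\sqrt n\,\theta^2-C.\qquad∎$$

### A.2. Details on the proof of Theorem 2.1(b)

Here $n\ge3$, all measures are finitely supported in $\mathbb R^2$, and no constant depends on $n$. Let $\mathcal C(s,\nu)$ be the maximum of $\int x\cdot y\,d\gamma$ over couplings $\gamma$ of $s$ and $\nu$. Then

$$W(s,\nu)=\int\|x\|^2ds+\int\|y\|^2d\nu-2\mathcal C(s,\nu).\tag{9}$$

For $\nu$ of mass $n$ and a signed measure $h$, put

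$$K_\nu(x,x')=\mathcal C\big(\delta_x+\delta_{x'}+(n-2)\delta_0,\nu\big),\qquad K_\nu[h]=\sum_{x,x'}h(x)h(x')K_\nu(x,x').$$

**Step 1 (A barycenter with atoms of mass one half).** For $j\in\mathbb Z/5\mathbb Z$, let $\omega_j$ be the unit vector at angle $72j$ degrees. Put

$$z_j=\frac{\omega_j+\omega_{j+1}}{4\cos^236^\circ},\qquad z_A=\sum_{j\in A}z_j.$$

Call the sets $\{j-1,j\}$ *edges*. They satisfy $z_{\{j-1,j\}}=\omega_j$. Singletons have $\|z_A\|^2=0.381\ldots$, other pairs have $\|z_A\|^2=0.145\ldots$, and $\sum_jz_j=0$. Hence

$$\|z_A\|^2=\tfrac12\#A\ \text{ if $A$ is empty or an edge},\qquad\|z_A\|^2\le\tfrac12\#A-\tfrac1{10}\ \text{ otherwise}.\tag{10}$$

Let $e=(11,60)/61$, a unit vector at angle about $79.6^\circ$. It satisfies

$$e\cdot\omega_1>e\cdot\omega_2>e\cdot\omega_0>0>e\cdot\omega_3>e\cdot\omega_4.\tag{11}$$

Fix a rational $\eta>0$, small enough for the next two proofs, and define

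$$\mu_0=\frac1n\delta_{\eta e}+\frac{n-1}{2n}\big(\delta_0+\delta_{\eta e/2}\big).$$

Let $b_i\in[0,\eta]$ be the mean of the $i$th largest value of $e\cdot X$ in $n$ draws from $\mu_0$. Exactly two draws equal $\eta e$ with probability greater than $1/6$. Therefore $b_2-b_3\ge\eta/12$.

Let $\nu_*$ give mass $1/2$ to each entry of the following list of $2n$ points:

$$y_1=\omega_1+b_1e,\qquad y_2=\omega_2+b_1e,\qquad y_0=\omega_0+b_2e,\qquad o=b_2e,$$
$$b_3e,\ b_3e,\ \dots,\ b_{n-1}e,\ b_{n-1}e,\qquad y_3=\omega_3+b_ne,\qquad y_4=\omega_4+b_ne.$$

The repeated entries are absent when $n=3$. With $s_*=\sum_i\delta_{b_ie}$, define

$$J_*(\nu)=2\sum_jK_\nu(z_j,0)+2\mathcal C(s_*,\nu)-\int\|y\|^2d\nu.$$

**Lemma A.3.** *Every $\nu$ of mass $n$ satisfies $J_*(\nu_*)-J_*(\nu)\ge c\,W(\nu,\nu_*)$.*

*Proof.* Glue the six optimal couplings in $J_*(\nu)$ along $y$. This gives a measure $\gamma$ on triples $(y,A,b)$, where $A$ lists the $z_j$ coupled to $y$. Its $b$-marginal is $\sum_i\delta_{b_i}$, and $\gamma(j\in A)=1$ for each $j$.

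Let $\nu_\gamma$ be the image of $\gamma$ under $z_A+be$, and put $\Phi(\gamma)=\int\|z_A+be\|^2d\gamma$. Completing the square gives

$$J_*(\nu)\le\Phi(\gamma)-W(\nu,\nu_\gamma).$$

Let $\gamma_*$ give mass $1/2$ to each edge and mass $n-5/2$ to the empty set, with $b$ coupled monotonically to $e\cdot z_A$. By (11), $\nu_{\gamma_*}=\nu_*$. Also $J_*(\nu_*)\ge\Phi(\gamma_*)$. By the triangle inequality for $W^{1/2}$, it suffices to prove

$$\Phi(\gamma_*)-\Phi(\gamma)\ge cW(\nu_\gamma,\nu_*).$$

Let $t$ be the $\gamma$-mass of the sets that are neither empty nor edges. The masses of two consecutive edges sum to $1$ up to an error $t$. Since the cycle has odd length, each edge has mass within $5t/2$ of $1/2$. Changing $A$ on mass at most $Ct$ thus gives a measure $\gamma'$ with the same $A$-marginal as $\gamma_*$. By (10), and for small $\eta$,

$$\Phi(\gamma')-\Phi(\gamma)\ge t/10-C\eta t\ge t/20\ge cW(\nu_\gamma,\nu_{\gamma'}).$$

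Order the six remaining sets by the values $v_1>\dots>v_6$ of $e\cdot z_A$. Let $\zeta_r$ and $\zeta_r^*$ be the $b$-marginals of $\gamma'$ and $\gamma_*$ restricted to the first $r$ sets. Since $\zeta_r^*$ stochastically dominates $\zeta_r$, summation by parts gives

$$\Phi(\gamma_*)-\Phi(\gamma')=2\sum_{r=1}^5(v_r-v_{r+1})\,W_1(\zeta_r^*,\zeta_r).$$

On the line, $W_1$ is the $L^1$ distance between distribution functions. The right side therefore controls the $W_1$ distance between the two $b$-marginals on each individual set. As $0\le b\le\eta$, it is at least $cW(\nu_{\gamma'},\nu_*)$. Adding the two estimates finishes the proof. ∎

**Step 2 (A direction of the wrong curvature).**

**Lemma A.4.** *There is a finite set $\mathcal Y\subset\mathbb Q^2$ such that, for every $n\ge3$, some signed measure $h$ on $\mathcal Y$ has total mass zero, $|h|\le1$ and $K_{\nu_*}[h]\ge c$.*

*Proof.* Write $K=K_{\nu_*}$. By integrality of the transportation problem, $2K(x,x')$ is the largest total inner product obtained by giving two entries of the list to $x$ and two others to $x'$.

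Let $x_0$ be the unit vector at $27^\circ$, and let $U$ be the ball of radius $1/20$ about it. Put $w=b_3e$ if $n\ge4$, and $w=y_4$ if $n=3$. For small $\eta$, every $x\in U$ ranks $y_0,y_1$ highest by inner product, followed by $o$ and then $w$.

Put $p=y_0-o$ and $q=y_1-w$. These vectors are uniformly linearly independent, and

$$o-w=a_2q-a_1p,\qquad c\le a_1\le\tfrac23,\quad0\le a_2\le\tfrac23.\tag{12}$$

For $n\ge4$, this holds because $o-w=(b_2-b_3)e$ and $e$ is interior to the cone spanned by $\omega_1$ and $-\omega_0$. For $n=3$, we have $(a_1,a_2)=(\cos72^\circ,\frac12)+O(\eta)$.

When $x,x'\in U$, an optimal assignment uses $y_0,y_1,o,w$. The difference between the sums of the two pairs is one of

$$\pm(p+q),\qquad\pm(p-q),\qquad\pm\big((1-2a_1)p-(1-2a_2)q\big).$$

By (12), the last two vectors lie in the convex hull of the first four. Hence, for $x,x'\in U$,

$$4K(x,x')=(x+x')\cdot(y_0+y_1+o+w)+|p\cdot(x-x')|+|q\cdot(x-x')|.\tag{13}$$

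Put $r=y_1-o=a_1p+(1-a_2)q$. Let $x_*$ be the vector at angle $108^\circ$ with $r\cdot x_*=r\cdot x_0$. It ranks $y_1,y_2$ highest, followed by $o$. A point $x\in U$ and the point $x_*$ thus compete only for $y_1$, and the one that does not receive it takes $o$. This gives

$$2K(x,x_*)=x\cdot(y_0+o)+x_*\cdot(y_2+o)+\max(r\cdot x,r\cdot x_0).\tag{14}$$

Choose $v,v'$ with $p\cdot v=q\cdot v'=0$ and $r\cdot v=r\cdot v'=t_0$. By (12), a small constant $t_0>0$ keeps the four points $x_0\pm v\pm v'$ in $U$. Define

$$h_1=\delta_{x_0+v+v'}+\delta_{x_0-v-v'}-\delta_{x_0+v-v'}-\delta_{x_0-v+v'}.$$

This measure annihilates every function of $p\cdot x$ and every function of $q\cdot x$. So $K[h_1]=0$ by (13). It also annihilates $K(\cdot,0)$, which is linear on $U$. By (14), its integral against $K(\cdot,x_*)$ is $t_0$. Consequently,

$$K[h_1+t(\delta_{x_*}-\delta_0)]\ge2tt_0-Ct^2\ge c$$

for a small constant $t>0$.

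Finally, $K$ is Lipschitz uniformly in $n$, and all six points have norm less than $2$. Round them to a sufficiently fine fixed rational lattice, and divide the signed measure by $6$. ∎

**Step 3 (Realization by i.i.d. samples).** Let $\epsilon>0$ be small and rational. Constants are independent of $\epsilon$ until it is fixed below. Choose rational points $z_j'$ within $\epsilon$ of $z_j$. Define

$$\kappa=\epsilon\sum_j\delta_{z_j'/\epsilon}+\epsilon^2\sum_{x\in\mathcal Y}|h(x)|\,\delta_{x/\epsilon},\qquad\bar\mu=\Big(1-\frac{|\kappa|}n\Big)\mu_0+\frac\kappa n.$$

By (9), a barycenter of $P_{\bar\mu}$ maximizes $J(\nu)=2\mathbb E\,\mathcal C(S,\nu)-\int\|y\|^2d\nu$. Let $\ell(\nu)$ be the largest value of $\int\|y\|\,d\nu'$ over $\nu'\le\nu$ of mass at most one. We claim that

$$|J(\nu)-J_*(\nu)|\le C\epsilon\,\ell(\nu).\tag{15}$$

Generate $S$ from a sample $S^0\sim P_{\mu_0}$ by replacing each point, with probability $|\kappa|/n$, by a draw from $\kappa/|\kappa|$. Let $F$ consist of the replacements, padded with zeros to mass $n$. The expected number of replacements is at most $6\epsilon$. Lemma B.2 gives

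$$\mathbb E\,\mathcal C(S,\nu)=\mathbb E\,\mathcal C(S^0,\nu)+\mathbb E\,\mathcal C(F,\nu)+O(\epsilon\,\ell(\nu)).$$

The first term equals $\mathcal C(s_*,\nu)$, since $\mathcal C(S^0,\nu)$ is linear in the order statistics of $S^0$.

For each $j$, the event that there is exactly one replacement, drawn from the term $\epsilon\delta_{z_j'/\epsilon}$, has probability $\epsilon(1+O(\epsilon))$. It contributes $K_\nu(z_j,0)+O(\epsilon\,\ell(\nu))$ to $\mathbb E\,\mathcal C(F,\nu)$. All other events together involve $O(\epsilon^2)$ replacements in expectation, each of norm $O(1/\epsilon)$. They contribute $O(\epsilon\,\ell(\nu))$. This proves (15).

Now let $\nu$ be a barycenter of $P_{\bar\mu}$. Cauchy–Schwarz gives $\ell(\nu)\le2+W(\nu,\nu_*)^{1/2}$. Lemma A.3 and (15) then imply $W(\nu,\nu_*)\le C\epsilon$. Cauchy–Schwarz also gives

$$|K_\nu(x,x')-K_{\nu_*}(x,x')|\le(\|x\|+\|x'\|)\,W(\nu,\nu_*)^{1/2}.$$

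For small $\epsilon$, we conclude that $K_\nu[h]\ge c$ and $\ell(\nu)\le3$.

**Step 4 (The two clusters).** For a small constant $\vartheta>0$ and $|t|\le1$, put

$$a=\frac{\epsilon^2}n\sum_xh(x)\delta_{x/\epsilon},\qquad a'=\vartheta n^{-3/4}\big(\delta_0-\delta_{\eta e/2}\big),\qquad p_t=\bar\mu+t(a+a').$$

Each $p_t$ is a probability measure with mass at least $1/4$ at both $0$ and $\eta e/2$. Differentiating the product measure gives

$$\frac{d^2}{dt^2}\mathbb E_{P_{p_t}}\mathcal C(S,\nu)=\mathcal B(a+a',a+a'),$$

where, with $S'$ a sample of $n-2$ points from $p_t$,

$$\mathcal B(u,u')=n(n-1)\sum_{x,x'}u(x)u'(x')\,\mathbb E\,\mathcal C(S'+\delta_x+\delta_{x'},\nu).$$

The largest norm of a point of $S'$ has mean at most $\eta+2\int\|x\|\,d\kappa\le C$. Apply Lemma B.2 to $S'+2\delta_0$, replacing the two added zeros. Since $h$ has total mass zero,

$$\mathcal B(a,a)\ge\frac{n-1}n\,\epsilon^4\big(\epsilon^{-1}K_\nu[h]-C\big).$$

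Fix $\epsilon$ so small that this is at least a positive constant. Constants may now depend on $\epsilon$. All the measures $p_t$, for all $n$, are supported in one finite set of rational points.

Changing one sample point changes $\mathcal C(\cdot,\nu)$ by at most $C$. Moreover, the laws of $S'+\delta_0$ and $S'+\delta_{\eta e/2}$ are within $Cn^{-1/2}$ in total variation. To see this, condition on all counts other than these two, and let $l$ be the sum of these two counts in $S'$. The count at $0$ is binomial with $l$ trials and parameter in $[\frac14,\frac34]$. Its distance from its unit shift is its largest point probability, which is at most $C(l+1)^{-1/2}$. Since $l$ is binomial with $n-2$ trials and parameter at least $1/2$, averaging gives the bound.

It follows that

$$|\mathcal B(a,a')|\le C\vartheta n^{-1/4},\qquad|\mathcal B(a',a')|\le C\vartheta^2.$$

For small fixed $\vartheta$, we obtain $\mathcal B(a+a',a+a')\ge c$ for all $|t|\le1$.

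Set $\mu_\pm=p_{\pm1}$. By (9),

$$\tfrac12Q_\nu(\mu_+)+\tfrac12Q_\nu(\mu_-)\le Q_\nu(\bar\mu)-c=V(P_{\bar\mu})-c.$$

Using $\nu$ as a candidate barycenter for the mixture proves the gap bound for every $\lambda$. For small $\epsilon$, the measure $a$ has no mass at $\eta e/2$. Hence $cn^{-3/4}\le|\mu_+-\mu_-|\le n^{-3/4}$. A dilation and a translation place the common rational support in a grid $\{1,\dots,M\}^2$. ∎

### A.3. Proof of Proposition 2.2

Here $\nu$ ranges over measures of mass $n$ that are finitely supported in $\operatorname{conv}\mathcal X$. The $\xi_i$ are independent uniform signs.

**Lemma A.5.** *Let $m,s_1,\dots,s_l$ be measures of mass $n$ on $\mathcal X$ with $|s_i-m|\le R$. Then*
$$\mathbb E\sup_\nu\Big|\sum_{i=1}^l\xi_i\big(W(s_i,\nu)-W(m,\nu)\big)\Big|\le CR\sqrt l.$$

*Proof.* We first show that only $O(R)$ units of the mass of $\nu$ matter. Write $\nu$ as the image of Lebesgue measure on $[0,n]$ under a map $y(\cdot)$. Transport plans are then partitions of this interval. Fix an optimal partition $(I_x)$ for $m$, and let $x(t)$ be the label of $t$.

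For $x'\ne x$, let $J_{xx'}\subset I_x$ be a set of measure $\min(R,m_x)$ on which $\|x'-y\|^2-\|x-y\|^2$ is smallest. The union $J$ of these sets has measure at most $N^2R$.

Given $s$ with $|s-m|\le R$, choose an optimal partition for $s$ that relabels the least mass. The relabelings form a flow on $\mathcal X$. A directed cycle in this flow has nonnegative cost, by optimality of $(I_x)$, and could be undone. The flow is therefore acyclic, so at most $R/2$ units leave each $I_x$.

If some mass outside $J$ moves from $x$ to $x'$, then $J_{xx'}$ has measure $R$, and at least half of it is unmoved. Moving part of it instead does not increase the cost. Thus some optimal partition for $s$ agrees with $(I_x)$ outside $J$. Duality on $J$ gives

$$W(s,\nu)-W(m,\nu)=\max_{u\in[0,D^2]^{\mathcal X}}\Big\{\langle u,s-m\rangle-\int_J\phi_{x(t),y(t)}(u)\,dt\Big\},\tag{16}$$

where $\phi_{x,y}(u)=\psi_u(y)-u_x+\|x-y\|^2$. These functions are bounded, and Lipschitz in both $y$ and $u$.

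We bound the entropy of their convex hull by two-level sampling, as in [14] and [18, Section 2.6]. For an integer $q\ge2$, round $y$ to a point $[y]$ of a net with mesh $q^{-1/d}$ and at most $Cq$ points. An element of the convex hull has the form

$$\mathbb E\phi_{X,[Y]}+\mathbb E\big(\phi_{X,Y}-\phi_{X,[Y]}\big).$$

Apply Hoeffding's inequality on a net of values of $u$ with mesh $q^{-2}$. It shows that the second term is uniformly within $Cq^{-1/2-1/d}\sqrt{\log q}$ of an average of $q$ such differences. Round the weights in the first term, and the $q$ sampled points, to precision $q^{-3}$. At most $\exp(Cq\log q)$ functions remain.

The convex hull therefore has sup-norm entropy at most $Ct^{-\chi}$ at scale $t$, for some $\chi<2$. By (16), the class in the lemma satisfies the same bound at scale $Rt$. It is also bounded by $CR$. Dudley's entropy bound [18, Section 2.2] gives the result. ∎

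We have

$$|nT-V(P_\Pi)|\le\frac1k\sup_\nu\Big|\sum_i\big(W(S_i,\nu)-\mathbb EW(S_i,\nu)\big)\Big|.$$

Put $\theta_i=\sqrt n\,|\mu_i-\bar\mu|$ and $\lambda=(k\theta)^{1/3}$. At most $(k\theta)^{2/3}$ groups have $\theta_i>\lambda$. By the Lipschitz bound, each contributes at most $C\sqrt n$ to the expected supremum.

For the remaining groups, subtract $W(n\bar\mu,\nu)$ and symmetrize. Let $k_0$ count those with $|S_i-n\bar\mu|\le\sqrt n$. For $j\ge1$, let $k_j$ count those with $2^{j-1}<|S_i-n\bar\mu|/\sqrt n\le2^j$. Since $\mathbb E|S_i-n\mu_i|^4\le Cn^2$,

$$\mathbb Ek_j\le Ck2^{-4j}+Ck\theta\,2^{-j}\,\mathbf 1\{2^j\le4\lambda\}.$$

Apply Lemma A.5 to each of these classes, conditionally on the data. Their total contribution is at most

$$C\sqrt n\sum_j2^j\sqrt{\mathbb Ek_j}\le C\sqrt n\,\big(\sqrt k+(k\theta)^{2/3}\big).$$

This proves the bound for $T$.

For $T_1$, compare the pooled data with $kn$ independent draws from $\bar\mu$. The two total count vectors have the same mean, so their expected distance is at most $C\sqrt{kn}$. Match as many observations as possible, and apply the same uniform permutation to both lists. Changing one observation changes $V(\hat P)$ by at most $C/k$. Hence $nT_1$ is within $C\sqrt{n/k}$ in mean of the corresponding statistic for the independent draws. The bound just proved, with $\theta=0$, completes the proof. ∎

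## Appendix B. Additional technical details

**Lemma B.1 (Gaussian coupling).** *The vectors $S\sim P_p$ and $G\sim\mathcal N(0,\operatorname{diag}(np))$ can be coupled so that*
$$\mathbb E\Big|S-\Big(np+G-p\sum_xG_x\Big)\Big|\le C,$$
*where $C$ depends only on $N$.*

*Proof.* The Gaussian vector in the statement has the mean and covariance of $S$. We construct such a vector by induction on $N$, and we may assume $p_1<1$. The $W_1$ distance between a binomial law and the normal law with the same mean and variance is at most $1$ [7]. This handles the first coordinate, which we call $Y$.

Given $Y$, the other coordinates are multinomial with $n-Y$ trials and a fixed probability vector $p'$. By induction, they are within $C$ in mean of $(n-Y)p'+\sqrt{n-Y}\,G'$, where $G'\sim\mathcal N(0,\operatorname{diag}p'-p'p'^{\top})$ is independent of $Y$. Moreover,

$$\mathbb E\big|\sqrt{n-Y}-\sqrt{n-np_1}\big|\le\frac{\mathbb E|Y-np_1|}{\sqrt{n-np_1}}\le1.$$

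Replace $\sqrt{n-Y}$ by $\sqrt{n-np_1}$, and replace the other occurrences of $Y$ by its normal approximation. The result is Gaussian. By the law of total covariance, it has the required mean and covariance. ∎

**Lemma B.2 (Replacing a few points).** *Let $s$ consist of $n$ points of norm at most $L$. Obtain $s'$ by replacing $r$ of them by $x_1,\dots,x_r$, and put $F=\sum_l\delta_{x_l}+(n-r)\delta_0$. Then*
$$|\mathcal C(s',\nu)-\mathcal C(s,\nu)-\mathcal C(F,\nu)|\le3Lr\,\ell(\nu).$$

*Proof.* Let $s_0$ consist of the retained points. For every $\nu'\le\nu$ of mass $r$, we claim that

$$|\mathcal C(s_0,\nu-\nu')-\mathcal C(s,\nu)|\le3Lr\,\ell(\nu).$$

For one direction, extend a coupling of $s_0$ and $\nu-\nu'$ by any coupling of $s-s_0$ and $\nu'$.

For the other, start with an optimal coupling of $s$ and $\nu$. Delete a part of mass at most $2r$ whose marginals dominate $s-s_0$ and $\nu'$. Add mass at most $r$ to obtain a coupling of $s_0$ and $\nu-\nu'$. The objective changes by at most $3Lr\,\ell(\nu)$.

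Finally, $\mathcal C(s',\nu)$ is the maximum over $\nu'$ of $\mathcal C(\sum_l\delta_{x_l},\nu')+\mathcal C(s_0,\nu-\nu')$. The maximum of the first summand alone is $\mathcal C(F,\nu)$. ∎
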